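\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,times}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\WT}{WT}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dp}{\mathfrak{D_p}}
\newcommand{\ret}{\mathrm{ret}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Diagnosability of labeled $\Dp$-automata\\
under inexact observation of weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
Zhang and Raisch defined diagnosability of labeled weighted automata over
progressive dioids for an observer who reads accumulated weights exactly.
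We study an observer who reads them up to a tolerance.

We measure tolerances by a real-valued \emph{height}, which exists in every
progressive dioid. Each automaton has a \emph{critical tolerance} in
$[0,\infty]$, below which it is diagnosable and above which it is not.
Provided that no weight has negative height and that heights can be compared
effectively, we compute this number to any precision, over every progressive
dioid. The exact problem, however, is undecidable. This holds for tolerance
$1$ and deterministic automata with \emph{two states}, whose weights are
positive elements of one fixed real number field and whose only unobservable
event is the fault. The proof shows that it is undecidable, given a finite set
of real algebraic numbers, whether some infinite sequence of its elements has
all its partial sums in an interval of length one.

\section{Introduction}

\subsection{Background}

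A partially observed system is \emph{diagnosable} if every fault is revealed by
the observations after a bounded delay \cite{Sampath}. In a weighted model the
observer sees each label together with the weight accumulated so far, such as
the elapsed time. A fault may then be revealed by the weights alone.

Real measurements have errors. Consider a machine that performs finitely many
kinds of jobs in any order, and a fault that changes the duration of each kind.
The observer sees which job has finished, and reads the time with a bounded
error. Can the faulty machine order its jobs so that it appears to be on
schedule forever? The model has one normal state and one faulty state. We show
that, for real algebraic durations, no algorithm answers this question.
Nevertheless, the clock precision needed to detect the fault can be computed as
accurately as one wishes.

\subsection{Literature review}

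\emph{Labeled finite-state automata and timed automata.}
For finite-state automata, diagnosability is verified in polynomial time by
running a faulty copy against a normal copy \cite{Jiang,Yoo}. For timed
automata it is $\mathsf{PSPACE}$-complete \cite{Tripakis}. Observers of limited
precision were considered in \cite{ACT}, where a timed automaton is observed
through a given digital clock.

\emph{Labeled weighted automata.}
Unambiguous max-plus automata were treated in \cite{Lai}. Zhang and Raisch
\cite{ZR} introduced progressive dioids and characterized diagnosability over
all of them, using the concurrent composition of \cite{Zhang}. For rational
weights and rational vectors they turned the characterization into an
algorithm and proved $\mathsf{coNP}$-completeness. In these papers weights are
observed exactly.

\emph{Bounded counters.}
With a tolerance, the difference between the weights of two runs is a counter
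confined to an interval. Infinite runs under such constraints were studied in
\cite{Bouyer}. For integer updates, reachability is $\mathsf{PSPACE}$-complete
\cite{FJ}, even with a single state \cite{Chen}. Miller \cite{Miller} showed
that algebraic constants make reachability in timed automata undecidable. His
simulation uses control states and several clocks. In our two-state problem the
counter is a single real number and has no control states at all.

\emph{Renormalization.}
Passing to first returns to a small interval is a classical device for
piecewise translations \cite{Rauzy}. Boshernitzan and Kornfeld \cite{BK} used
it to exhibit a self-similar interval translation map with algebraic
parameters. The idea of a system that computes while reproducing itself on
another scale comes from fixed-point tilings \cite{DRS}. We borrow both ideas,
but use no result of these papers.

\subsection{Contribution of the paper}

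\begin{enumerate}
\item We define diagnosability with a tolerance by means of the canonical
order. Every automaton has a critical tolerance $r^*\in[0,\infty]$
(Proposition~\ref{prop:critical}).

\item Suppose that no weight has negative height and that heights can be
compared effectively. Then one can decide whether $r^*=\infty$, and otherwise
approximate $r^*$ to any precision. Hence diagnosability can be decided at
every noncritical tolerance (Theorem~\ref{thm:compute}). The dioid is
arbitrary. It may be noncommutative, and exact diagnosability over it may be
undecidable (Example~\ref{ex:pcp}).

\item The critical case cannot be removed. Over a fixed real number field,
diagnosability with tolerance $1$ is undecidable for deterministic two-state
automata with positive weights and a bounded number of events
(Theorem~\ref{thm:two}).

\item This rests on a statement that does not mention automata. Given a finite
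set of real algebraic steps, it is undecidable whether they allow an infinite
walk in $[0,1]$. The starting point may be either $0$ or unspecified
(Theorem~\ref{thm:walk}).
\end{enumerate}

Section~\ref{sec:pre} contains preliminaries, Section~\ref{sec:def} the
definition of diagnosability with a tolerance, and Section~\ref{sec:lag} the
composition used to study it. Section~\ref{sec:alg} gives the algorithm and
Section~\ref{sec:und} the undecidability proof. One explicit calculation is
deferred to the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Multisets are finite and are written additively. The multiplicity of $g$ in $M$
is $M(g)$. For a real function $v$ we put $v(M)=\sum_gM(g)v(g)$. A \emph{cycle}
in a graph is a nonempty closed path, not necessarily simple.

\subsection{Dioids}

A dioid $(T,\oplus,\otimes,{\bf0},{\bf1})$ is a semiring with idempotent
addition. It is ordered by $a\preceq b\iff a\oplus b=b$. Following \cite{ZR},
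an element $t$ is \emph{eventually dominant} if for every $a\ne{\bf0}$ there
are $m,n,p\ge1$ with $t^m\otimes a\succ{\bf1}$, $a\otimes t^n\succ{\bf1}$ and
$t^p\succ a$. Reversing the three inequalities defines \emph{eventually
anti-dominant} elements. The dioid is \emph{progressive} if it is totally
ordered and cancellative, has no zero divisors, and has an eventually dominant
element. Multiplication by a nonzero element, on either side, is then strictly
increasing.

Fix a progressive dioid $\Dp$ and an eventually dominant element $t_0$. The
next lemma adapts the argument of H\"older's theorem on ordered groups
\cite{Fuchs}.

\begin{lemma}\label{lem:height}
There is a nondecreasing map $h:T\setminus\{{\bf0}\}\to\R$ with $h(t_0)=1$ and
$h(a\otimes b)=h(a)+h(b)$. A nonzero element $a$ is eventually dominant if and
only if $h(a)>0$, and eventually anti-dominant if and only if $h(a)<0$.
\end{lemma}

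\begin{proof}
We omit the symbol $\otimes$. Let $m\in\Z$, and let $i,j\ge0$ satisfy
$m+i+j\ge0$. By cancellation, the truth of $t_0^{m+i+j}\preceq t_0^iat_0^j$
does not depend on $i,j$. As $t_0$ is eventually dominant, there is a largest
$m$ for which it holds. Call it $f(a)$. The map $f$ is nondecreasing. For large
$i$ and $j$,
\[
t_0^{f(a)+i}\preceq t_0^ia\prec t_0^{f(a)+i+1},\qquad
t_0^{f(b)+j}\preceq bt_0^j\prec t_0^{f(b)+j+1}.
\]
Multiplying gives $0\le f(ab)-f(a)-f(b)\le1$. So $h(a)=\lim_nf(a^n)/n$ exists
and is nondecreasing, and $h(t_0)=1$. If $ab\preceq ba$, then
$a^nb^n\preceq(ab)^n\preceq b^na^n$. Otherwise these inequalities are reversed.
In both cases $h(ab)=h(a)+h(b)$. The last assertion follows from the
definitions, since $h(a)<h(b)$ implies $a\prec b$.
\end{proof}

We call $h(a)$ the \emph{height} of $a$. A \emph{height comparison} determines
the sign of an integer linear combination of $1$ and the heights of given
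elements. Height comparisons are effective in the following cases:
\begin{itemize}
\item algebraic elements of
$\underline{\R}=(\R\cup\{-\infty\},\max,+,-\infty,0)$, where we take $t_0=1$
and $h$ is the identity;
\item the lexicographic dioid $\underline{\Q^k}$ of \cite{ZR}, where $h$ is the
first coordinate;
\item $(\Q_{\ge0},\max,\times,0,1)$, where $h=\log_2$.
\end{itemize}

\subsection{Labeled \texorpdfstring{$\Dp$}{Dp}-automata}

A labeled $\Dp$-automaton $\A$ has a finite set $Q$ of states, a set $Q_0$ of
initial states, and a finite set of transitions. Each transition carries an
event and a nonzero weight. An event is either \emph{unobservable}, or
\emph{observable} and equipped with a label. It is also either \emph{faulty} or
\emph{normal}. The weight $\WT_\pi$ of a path $\pi$ is the product of its
weights in order. We write $h(\pi)=h(\WT_\pi)$.

We adopt the two normalizations of \cite{ZR}. Initial weights are ${\bf1}$, and
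$\A$ is \emph{stuck-free}: from each reachable state one can reach a transition
of weight different from ${\bf1}$.

\section{The definition of diagnosability with a tolerance}\label{sec:def}

A \emph{fault triple} $(\pi,\pi',\pi'')$ consists of three paths. The path
$\pi$ starts in $Q_0$ and ends with a faulty event, and $\pi'$ continues $\pi$.
The path $\pi''$ starts in $Q_0$, has no faulty event, and has the same label
sequence as $\pi\pi'$. Let $w_i$ and $w_i'$ be the weights of the prefixes of
$\pi\pi'$ and of $\pi''$ that end with their $i$th observable events.

\begin{definition}\label{def:diag}
Let $\rho\succeq{\bf1}$. A fault triple is \emph{$\rho$-close} if
$w_i\preceq w_i'\otimes\rho$ and $w_i'\preceq w_i\otimes\rho$ for all $i$. The
automaton is \emph{diagnosable with tolerance $\rho$} if there is an eventually
dominant $t$ such that no $\rho$-close fault triple satisfies both
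$\WT_{\pi'}\succ t$ and $\WT_{\pi''}\succeq\WT_\pi\otimes t$.
\end{definition}

For $\rho={\bf1}$ this is the definition of \cite{ZR}. Over $\underline{\R}$,
where ${\bf1}$ is the number $0$, closeness means $|w_i-w_i'|\le\rho$. This is
the condition under which two runs can give the same readings on a sensor with
error at most $\rho/2$.

\begin{definition}
For real $r\ge0$, the automaton is \emph{$r$-confusable} if for every $N>0$
there is a fault triple with
\[
|h(w_i)-h(w_i')|\le r\ \text{ for all }i,\qquad h(\pi')>N,\qquad
h(\pi'')>h(\pi)+N.
\]
The \emph{critical tolerance} $r^*\in[0,\infty]$ is the infimum of these $r$.
\end{definition}

\begin{proposition}\label{prop:critical}
If $h(\rho)<r^*$, then $\A$ is diagnosable with tolerance $\rho$. If
$h(\rho)>r^*$, then it is not.
\end{proposition}

\begin{proof}
Suppose that $\A$ is not diagnosable with tolerance $\rho$. Applying $h$ to the
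triples for $t=t_0,t_0^2,\dots$ shows that $\A$ is $h(\rho)$-confusable. Now
suppose that $\A$ is $r$-confusable with $r<h(\rho)$. Strict inequalities
between heights imply strict inequalities in $\Dp$. So the triple for $N=h(t)$
violates Definition~\ref{def:diag} for $t$.
\end{proof}

\section{The notion of lag composition}\label{sec:lag}

In this section and the next, no weight of $\A$ is eventually anti-dominant.
Thus all heights of transitions lie in $[0,B]$ for some integer $B\ge1$. We
extend the usual product of a faulty and a normal copy \cite{Jiang,Yoo,ZR} by a
real number, the difference of their heights.

\begin{definition}
The \emph{lag composition} of $\A$ is a finite graph. For $q,q'\in Q$ and a
\emph{flag} $\varphi\in\{0,1\}$, it has a vertex $(q,q',\varphi)$ and a
\emph{checkpoint} vertex $[q,q',\varphi]$. Its edges carry real \emph{lags}, as
follows. Let $q\to\bar q$ be any transition, of height $a$. Let $q'\to\bar q'$
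be any normal transition, of height $a'$. Put $\bar\varphi=1$ if the former is
faulty, and $\bar\varphi=\varphi$ otherwise.
\begin{enumerate}[(1)]
\item If $q\to\bar q$ is unobservable, there is an edge
$(q,q',\varphi)\to(\bar q,q',\bar\varphi)$ of lag $a$, for every $q'$.
\item If $q'\to\bar q'$ is unobservable, there is an edge
$(q,q',\varphi)\to(q,\bar q',\varphi)$ of lag $-a'$, for every $q$.
\item If both are observable with the same label, there is an edge
$(q,q',\varphi)\to[\bar q,\bar q',\bar\varphi]$ of lag $a-a'$.
\item There is an edge $[q,q',\varphi]\to(q,q',\varphi)$ of lag $0$.
\end{enumerate}
An edge of type (1) or (3) is \emph{marked} if $\varphi=1$ and $a>0$.
\end{definition}

The flag never returns to $0$. Among the vertices with flag $1$, every cycle of
positive lag contains a marked edge.

A \emph{configuration} is a vertex together with a real value $x$. Following an
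edge adds its lag to $x$. A path of configurations is \emph{$r$-legal} if
$|x|\le r$ at checkpoints and $|x|\le r+B$ elsewhere. An \emph{$r$-run} is an
$r$-legal path that starts with value $0$ at a vertex $(q,q',0)$ with
$q,q'\in Q_0$.

\begin{proposition}\label{prop:lag}
$\A$ is $r$-confusable if and only if there are $r$-runs with arbitrarily many
marked edges.
\end{proposition}

\begin{proof}
Take an $r$-run with $n\ge1$ marked edges, and cut its first component after
the first fault. This gives a fault triple with $|h(w_i)-h(w_i')|\le r$. If
$a_0$ is the least positive height of a transition, then $h(\pi')\ge na_0$ and
$h(\pi'')\ge h(\pi)+na_0-r-B$. This proves the ``if'' part.

Conversely, take a triple for $N$. We interleave the unobservable transitions
that precede each observation by the following rule: advance $\pi\pi'$ if
$x\le0$, and advance $\pi''$ if $x>0$. The rule keeps $|x|\le\max(r,B)$. If the
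requested path has no transition left before the observation, execute the
remaining ones of the other path. Then $x$ moves monotonically to its value
just before the edge of type (3). That value is at most $r+B$ in absolute
value, so the interleaving is $r$-legal.

After the last observation, follow the same rule and stop when the requested
path is exhausted. Either all of $\pi\pi'$ has been used, or all of $\pi''$ has
been used and $x>0$. In both cases the used prefix of $\pi\pi'$ has height
greater than $h(\pi)+N$. So the run has more than $N/B$ marked edges.
\end{proof}

\section{Computing the critical tolerance}\label{sec:alg}

Rounding the heights does not work, because the rounding errors add up along a
run. Instead we show that a long run contains cycles with which errors can be
corrected.

Fix rationals $r\ge0$ and $\delta>0$. A \emph{cell} is a vertex together with
an interval $[i\delta,(i+1)\delta)$, $i\in\Z$. Let $n$ be the number of cells
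that contain an $r$-legal configuration. A path is \emph{injective} if it
repeats no configuration. A \emph{turn} consists of three visits to one cell
whose values $x_1,x_2,x_3$, in order of visit, satisfy $(x_2-x_1)(x_3-x_2)<0$.
The middle visit is its \emph{pivot}. Let $\gamma(m)$ be a positive rational
lower bound on the absolute values of all nonzero sums of at most $m$ lags.
Such a bound can be found by height comparisons.

\begin{lemma}\label{lem:turn}
One can compute $N_0$ such that every injective $r$-legal path with $N_0$ edges
has a turn.
\end{lemma}

\begin{proof}
Consider injective $r$-legal paths without turns that meet at most $j$ cells.
We compute a bound $L_j$ on their number of configurations, starting with
$L_0=0$. Take such a path meeting at most $j+1$ cells, and fix a cell that it
meets. The values at the visits to this cell are strictly monotone. Consecutive
visits are at most $L_j+1$ edges apart. So there are at most
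$k=\lceil\delta/\gamma(L_j+1)\rceil$ visits, and $L_{j+1}=k+(k+1)L_j$ is a valid
bound. Take $N_0=L_n$.
\end{proof}

A turn within $N_0$ edges, with pivot value $x$, supplies two cycles at the
vertex of the pivot. They have at most $N_0$ edges each. Their lags have
opposite signs and absolute values in $[\gamma(N_0),\delta)$. Each is $r$-legal
from a value within $\delta$ of $x$. Hence
\begin{equation}\label{eq:pivot}
\text{both cycles are $(r+3\delta)$-legal from every $y$ with }|y-x|\le2\delta.
\end{equation}

\begin{lemma}\label{lem:short}
One can compute $N_1$ with the following property. If an $r$-run ends at a
vertex with value $x$, then some $(r+3\delta)$-run with at most $N_1$ edges
ends at that vertex with a value within $\delta$ of $x$.
\end{lemma}

\begin{proof}
Make the run injective by deleting cycles of configurations. Cut it into blocks
of $N_0$ edges and a shorter remainder. Choose a turn in each full block.

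We build a new run that follows the old one with error at most $\delta$. On
arriving at a chosen pivot, skip in the old run to the last chosen pivot in the
same cell. The error is now at most $2\delta$. While it exceeds $\delta$,
execute the cycle of this last pivot that reduces it. This is allowed by
\eqref{eq:pivot}, and takes at most $\lceil\delta/\gamma(N_0)\rceil$
repetitions. Then follow the old run to the next chosen pivot, or to its end,
which takes at most $2N_0$ edges. Each cell is treated at most once. So we may
take $N_1=2(n+1)N_0+nN_0\lceil\delta/\gamma(N_0)\rceil$.
\end{proof}

A \emph{witness} is an $(r+3\delta)$-run with at most $N_1$ edges, ending at a
vertex with flag $1$ and value $y$, together with one of the following at that
vertex:
\begin{enumerate}[(a)]
\item a cycle of lag $0$ that contains a marked edge and is
$(r+3\delta)$-legal from $y$;
\item two cycles, with lags in $(0,\delta]$ and $[-\delta,0)$, both
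$(r+3\delta)$-legal from $y-\delta$ and from $y+\delta$.
\end{enumerate}
The cycles must have at most $N_0$ edges. There are finitely many candidates,
and each can be checked by height comparisons.

\begin{lemma}\label{lem:witness}
If $\A$ is $r$-confusable, then a witness exists. If a witness exists, then
$\A$ is $(r+3\delta)$-confusable.
\end{lemma}

\begin{proof}
Suppose that $\A$ is $r$-confusable. Consider the graph of all configurations
reachable by $r$-runs. Assume first that some marked edge lies on a cycle of
this graph, and take a simple such cycle. It has lag $0$ and flag $1$. Either
it has at most $N_0$ edges, or its first $N_0$ edges contain a turn. Assume
next that no marked edge lies on a cycle. Then making a run injective loses no
marked edge. By Proposition~\ref{prop:lag} and Lemma~\ref{lem:turn}, there is
again a reachable turn within $N_0$ edges and with flag $1$.

Apply Lemma~\ref{lem:short} to a configuration on the short cycle, or to the
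pivot. This gives a witness of type (a), or, by \eqref{eq:pivot}, of type (b).

Conversely, a cycle of type (a) can be repeated forever. In case (b), use the
positive cycle when the value is at most $y$, and the negative one otherwise.
The value between cycles stays in $[y-\delta,y+\delta]$, where both cycles are
legal. The positive cycle is used infinitely often, and it contains a marked
edge. Proposition~\ref{prop:lag} completes the proof.
\end{proof}

\begin{theorem}\label{thm:compute}
Let $\Dp$ be any progressive dioid. Let $\A$ be a labeled $\Dp$-automaton with
no eventually anti-dominant weight. An algorithm that accesses $\Dp$ only
through height comparisons can do the following.
\begin{enumerate}[(i)]
\item Decide whether $r^*=\infty$, with polynomially many comparisons.
\item Given rationals $0\le r<r'$, output a true statement among
``$r^*\ge r$'' and ``$r^*\le r'$''. In particular, a finite $r^*$ can be
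approximated to any precision.
\item Given $\rho$ with $h(\rho)\ne r^*$, decide whether $\A$ is diagnosable
with tolerance $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), put $\delta=(r'-r)/3$ and search for a witness.

For (iii), run (ii) on all rational pairs in turn. Stop when it reports
$r^*\ge r$ with $r>h(\rho)$, or $r^*\le r'$ with $r'<h(\rho)$. This happens at
the latest when $r$ and $r'$ both lie strictly between $h(\rho)$ and $r^*$.
Proposition~\ref{prop:critical} gives the answer.

For (i), ignore legality, and consider the strongly connected components with
flag $1$ that are reachable in the lag composition. We claim that $r^*<\infty$
if and only if one of them has cycles of both signs, or a cycle of lag $0$
through a marked edge. Necessity follows from Lemma~\ref{lem:witness}. For
sufficiency, note that cycles of both signs in a component give cycles of both
signs at a single vertex. In either case we can iterate as in the proof of that
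lemma, and the values stay bounded.

The Bellman--Ford algorithm detects cycles of either sign. If a component has
no negative cycle, it also gives the least lag of a cycle through each marked
edge. The case of no positive cycle is symmetric.
\end{proof}

\begin{example}\label{ex:pcp}
Take pairs of binary words under componentwise concatenation, and adjoin
${\bf0}$. Compare pairs by total length. Break ties by the
length-lexicographic order on the first word, and then on the second. This is a
progressive dioid in which height is proportional to total length. So
Theorem~\ref{thm:compute} applies to all its automata.

Exact diagnosability over this dioid is undecidable. Let one branch generate,
unobservably, the nonempty products of the pairs of a Post correspondence
instance. Let another generate the pairs $(w,w)$. Both then emit the same
observable event of weight ${\bf1}$. Next the first branch executes an
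unobservable fault of weight ${\bf1}$. Both end in identical observable loops
of positive height. This automaton fails to be diagnosable with tolerance
${\bf1}$ exactly when the instance has a solution.
\end{example}

\section{Undecidability for automata with two states}\label{sec:und}

For a finite set $S\subset\R$, an \emph{$S$-walk} is a finite or infinite
sequence of points of $[0,1]$ whose consecutive differences belong to $S$. Its
length is its number of steps.

A \emph{queue machine} consists of disjoint finite sets $P$ of control states
and $\Gamma$ of letters, and a partial map
$\Phi:P\times\Gamma\to P\times\Gamma\times\Gamma$. If $\Phi(p,a)=(p',a',a'')$,
the configuration $(p,aw)$ is followed by $(p',wa'a'')$. If $\Phi(p,a)$ is
undefined, the machine halts.

The clockwise Turing machines of \cite{NW} are such machines, except that they
append one or two letters. They simulate all Turing machines \cite{NW}. To
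append exactly two letters, pad with a new letter $\sharp$ and put
$\Phi(p,\sharp)=(p,\sharp,\sharp)$. We may therefore fix a queue machine for
which halting from a given $(p,w)$, with $w$ nonempty, is undecidable.

\begin{theorem}\label{thm:walk}
There are a real number field $K$ and a computable map $(p,w)\mapsto S(p,w)$
to subsets of $K\cap(-1,1)$ of bounded size, with the following properties.
\begin{enumerate}[(i)]
\item If the machine does not halt from $(p,w)$, there is an infinite
$S(p,w)$-walk starting at $0$.
\item If it halts, there is no infinite $S(p,w)$-walk from any point.
\end{enumerate}
\end{theorem}

We will encode a configuration in the set of steps itself. Magnifying a small
interval $[0,\eta]$ will perform one move of the machine.

\subsection{Renormalization of a set of steps}

Fix $0<\eta<1/2$. Let $S$ consist of $-(1-\eta)$ and finitely many positive
numbers. Let $\langle S\rangle$ be the set of finite sums, with repetition, of
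its positive elements. Define
\[
\mathcal R(S)=\Bigl\{\frac{s-(1-\eta)}{\eta}:s\in\langle S\rangle\Bigr\}
\cap[-1,1].
\]

\begin{lemma}\label{lem:renorm}
If there is an infinite $S$-walk, then there is an infinite
$\mathcal R(S)$-walk. If there is an $\mathcal R(S)$-walk of length $n$ from
$0$, then there is an $S$-walk of length at least $2n$ from $0$.
\end{lemma}

\begin{proof}
An infinite $S$-walk takes the negative step infinitely often. The points just
after these steps lie in $[0,\eta]$. Dividing them by $\eta$ gives an
$\mathcal R(S)$-walk.

Conversely, let $y$ and $y'=y+(s-1+\eta)/\eta$ lie in $[0,1]$, with
$s\in\langle S\rangle$. Then $s\ge1-2\eta>0$. From $\eta y$, take positive
steps with sum $s$. The position increases to $1-\eta+\eta y'\le1$. The
negative step then leads to $\eta y'$.
\end{proof}

\subsection{A self-reproducing family of numbers}

From now on $k$ is a sufficiently large even integer, and $\theta=2^{-k}$.
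Constants in $O(\cdot)$ depend only on the fixed queue machine.

\begin{lemma}\label{lem:seed}
There are a real algebraic number $\eta\in[\theta^2/2,\theta^2]$, a set $I$ of
size $2k+4$ with a distinguished element $o$, numbers $b_i\in\Q(\eta)$, and
three-element multisets $R(i)$ over $I$, for $i\in I$, such that:
\begin{enumerate}[(1)]
\item $b(R(i))=\eta b_i$ and $\theta/2\le|b_i|\le2$ for every $i$;
\item $b_o=1$, and $|b_i-1|\ge\theta$ for $i\ne o$;
\item $|b(M)|\ge\theta/4$ for every three-element multiset $M$ over $I$ other
than the $R(i)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:seed}. The point is the gap: the intended
sums are $O(\theta^2)$, all others are at least $\theta/4$, and $I$ has only
$O(\log(1/\theta))$ elements. We put $K=\Q(\eta)$.

\subsection{Construction of the steps}

We first introduce names for the positive steps. A pair $z\in P\times\Gamma$ is
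called a \emph{mode}. For each mode $z$ at which $\Phi$ is defined, there are
two \emph{reading tasks}, $(z,+)$ and $(z,-)$. Let $C$ consist of the reading
tasks and one further symbol $*$.
\begin{itemize}
\item The \emph{light steps} are $e^+$, $e^-$ and the pairs
$(c,i)\in C\times I$.
\item The \emph{tasks} are the pairs $(c,i)\in C\times I$, the reading tasks,
and one more task, $\ret$.
\item The \emph{heavy steps} are the triples $(d,s,i)$, where $d$ is a task,
$s\in\{1,2\}$ and $i\in I$.
\end{itemize}
Steps other than $e^\pm$ are called \emph{ordinary}. The steps $e^\pm$ will
store the configuration. The other light steps will write at the end of the
queue. The heavy steps will reproduce themselves, and make the sum for each
task come out right. The task $\ret$ will reproduce the negative step.

Take a parameter $\xi_g$ for each light step $g$ and each $g\in P\cup\Gamma$,
and a parameter $\psi_d$ for each task $d$. All parameters range over
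$[0,10^{-5}]$. For a light step put $v(g)=\frac1{27}+\xi_g$. To each task $d$
we attach a multiset $m_d$ of nine light steps, and numbers $\omega_d$ and
$\tau_d$. In the last line of the table, $\Phi(p,a)=(p',a',a'')$.
\[
\begin{array}{c|c|c|c}
d&m_d&\omega_d&\tau_d\\\hline
(c,i)&\sum_{j\in R(i)}\sum_{l\in R(j)}(c,l)&0&v(c,i)\\[2pt]
\ret&e^++e^-+7\,(*,o)&0&-(1-\eta)\\[2pt]
((p,a),\pm)&e^\pm+8\,(d,o)&\pm(\xi_p+\xi_a)&v(e^\pm)\pm\xi_{p'}
\end{array}
\]
Let $\beta=(1-\eta)/(3-\eta)$. For a heavy step put
$v(d,s,i)=\beta+\lambda_{d,s}b_i$, where
\[
\lambda_{d,1}=\psi_d,\qquad
\lambda_{d,2}=1-\eta+\eta\tau_d-v(m_d)-\omega_d-2\beta-\psi_d .
\]
For tasks $d$ and heavy steps $(d,s,i)$, define the multisets
\[
M_d=m_d+(d,1,o)+(d,2,o),\qquad M_{(d,s,i)}=\sum_{j\in R(i)}(d,s,j).
\]
In particular, $M_g$ is now defined for every ordinary step $g$. Using
$3\beta=1-\eta+\eta\beta$ and Lemma~\ref{lem:seed}, we get
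\begin{equation}\label{eq:v}
v(M_d)+\omega_d=1-\eta+\eta\tau_d,\qquad v(M_g)=1-\eta+\eta v(g)
\end{equation}
for all tasks $d$ and all ordinary steps $g$.

For a mode $z=(p,a)$, let $v_z$ agree with $v$ on ordinary steps, and put
$v_z(e^\pm)=v(e^\pm)\pm(\xi_p+\xi_a)$. The \emph{$z$-proper} multisets are the
$M_g$ for ordinary $g$, the multiset $M_\ret$, and, if $\Phi(z)$ is defined,
$M_{(z,+)}$ and $M_{(z,-)}$.

\begin{lemma}\label{lem:generic}
For all sufficiently large even $k$, the parameters can be given rational
values with the following property. For every mode $z$, every multiset $M$ of
steps with $|v_z(M)-1|\le\eta^{3/4}$ is $z$-proper.
\end{lemma}

\begin{proof}
For all parameter values, $v_z$ is within $10^{-4}$ of $1/27$ on light steps,
and within $10^{-3}$ of $1/3$ on heavy steps. Suppose that $M$ has $H$ heavy
and $L$ light elements. Then $|v_z(M)-1|\le\eta^{3/4}$ forces $9H+L=27$. There
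are $O(k^2)$ steps, so only $k^{O(1)}$ multisets satisfy this equation.

Fix such an $M$ and a mode $z$. The number $v_z(M)$ is an affine function of
the parameters. We claim that if all its linear coefficients have absolute
value less than $\theta/20$, then $M$ is $z$-proper.

Let $\sigma_{d,s}=\sum_iM(d,s,i)\,b_i$. The coefficient of $\psi_d$ is
$\sigma_{d,1}-\sigma_{d,2}$. For a light step $g$, the coefficient of $\xi_g$
is
\begin{equation}\label{eq:coef}
M(g)-\sum_d\sigma_{d,2}\,m_d(g)+O(\eta).
\end{equation}
If $H=0$, some coefficient is a positive integer. If a task $d$ contributes
exactly one heavy element to $M$, the coefficient of $\psi_d$ has absolute
value at least $\theta/2$. Both are excluded. Since $H\le3$, all heavy elements
belong to one task $d$, and $H\in\{2,3\}$. Write $\sigma_s=\sigma_{d,s}$.

\emph{Case $H=3$, $L=0$.} Suppose that both values of $s$ occur. One of them
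occurs once, so $\max(|\sigma_1|,|\sigma_2|)\ge\theta/2$. But \eqref{eq:coef},
for a step $g$ in $m_d$, gives $|\sigma_2|<\theta/10$. Also
$|\sigma_1-\sigma_2|<\theta/20$. This is a contradiction. So only one $s$
occurs, and $|\sigma_s|<\theta/20$. By Lemma~\ref{lem:seed}(3),
$M=M_{(d,s,i)}$ for some $i$.

\emph{Case $H=2$, $L=9$.} Add up \eqref{eq:coef} over the at most $18$ light
steps that occur in $M$ or in $m_d$. The result is $9(1-\sigma_2)+O(\eta)$.
Hence $|\sigma_2-1|<\theta/8$, and so $|\sigma_1-1|<\theta/5$. Thus each value
of $s$ occurs once. By Lemma~\ref{lem:seed}(2), the heavy elements are
$(d,1,o)$ and $(d,2,o)$. Now $\sigma_2=1$, and \eqref{eq:coef} forces the
integers $M(g)-m_d(g)$ to vanish. So $M=M_d$.

It remains to exclude a reading task $d=((\hat p,\hat a),\pm)$ with
$(\hat p,\hat a)\ne z=(p,a)$. In that case \eqref{eq:v} gives
\[
v_z(M)=1-\eta+\eta\tau_d\pm(\xi_p+\xi_a-\xi_{\hat p}-\xi_{\hat a}),
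\]
which has a coefficient of absolute value $1+O(\eta)$. This proves the claim.

Now choose the parameters independently and uniformly. Suppose that $M$
satisfies $9H+L=27$ and is not $z$-proper. Condition on all parameters except
one whose coefficient is at least $\theta/20$ in absolute value. The
probability that $|v_z(M)-1|\le\eta^{3/4}$ is then
$O(\eta^{3/4}/\theta)=O(2^{-k/2})$. The union of these $k^{O(1)}$ events has
probability less than $1$ for large $k$. Its complement is relatively open in
the parameter cube, so it contains a rational point.
\end{proof}

Fix such parameters. We need a second function $u$ on the steps, which is
reproduced with the factor $\eta^2$ instead of $\eta$. Put $\kappa_*=0$. For a
reading task $d=((p,a),\pm)$ with $\Phi(p,a)=(p',a',a'')$, put
\[
\kappa_d=\pm\tfrac18(\eta\,\xi_{a'}+\eta^2\xi_{a''}).
\]
Let $u(c,i)=\kappa_cb_i$, and let $u=0$ on all other steps. Then $u=O(\eta)$.
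For ordinary $g$ and for $d$ as above, Lemma~\ref{lem:seed} gives
\begin{equation}\label{eq:u}
u(M_g)=\eta^2u(g),\qquad u(M_\ret)=0,\qquad
u(M_d)=\pm(\eta\,\xi_{a'}+\eta^2\xi_{a''}).
\end{equation}

For a configuration $(p,w)$ with $w=a_0\cdots a_j$, define
\begin{align*}
\chi(p,w)&=\xi_p+\sum_{i=0}^j\eta^i\xi_{a_i},\\
S_j&=\{-(1-\eta)\}\cup\{v(g)+\eta^ju(g):g\text{ ordinary}\},\\
S(p,w)&=S_j\cup\{v(e^+)+\chi(p,w),\ v(e^-)-\chi(p,w)\}.
\end{align*}
These sets lie in $K\cap(-1,1)$. Their only nonpositive element is $-(1-\eta)$.

\begin{lemma}\label{lem:move}
Let $k$ be sufficiently large, and let $w=a_0\cdots a_j$.
\begin{enumerate}[(1)]
\item If $(p,w)$ is followed by $(p',w')$, then $\mathcal R(S(p,w))=S(p',w')$.
\item If $\Phi(p,a_0)$ is undefined, then $\mathcal R(S(p,w))=S_{j+1}$.
\item All elements of $\mathcal R(S_{j+1})$ are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=(p,a_0)$. The value of each step in $S(p,w)$ differs from its
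$v_z$-value by $O(\eta)$, uniformly in $w$. A multiset contributes to
$\mathcal R(S(p,w))$ only if its sum lies in $[1-2\eta,1]$. It then has at most
$28$ elements, so its $v_z$-value is $1+O(\eta)$. By Lemma~\ref{lem:generic},
it is $z$-proper.

We compute the sums of the $z$-proper multisets from \eqref{eq:v} and
\eqref{eq:u}. For ordinary $g$, the sum of $M_g$ is
\[
1-\eta+\eta\bigl(v(g)+\eta^{j+1}u(g)\bigr).
\]
In $M_\ret$ the terms $\pm\chi(p,w)$ cancel, and the sum is
$1-\eta-\eta(1-\eta)$. Together these multisets contribute exactly $S_{j+1}$.
This proves (2).

If $\Phi(z)=(p',a',a'')$, then $w'=a_1\cdots a_ja'a''$. The sum of
$M_{(z,\pm)}$ is
\begin{multline*}
1-\eta+\eta\bigl(v(e^\pm)\pm\xi_{p'}\bigr)\pm\sum_{i=1}^j\eta^i\xi_{a_i}
\pm\eta^j(\eta\,\xi_{a'}+\eta^2\xi_{a''})\\
=1-\eta+\eta\bigl(v(e^\pm)\pm\chi(p',w')\bigr).
\end{multline*}
This proves (1).

For (3), the same argument applies to $S_{j+1}$, but the steps $e^\pm$ are no
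longer available. Only the multisets $M_g$ with $g$ ordinary contribute, and
they give positive numbers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Fix one sufficiently large $k$, and the parameters, once and for all. Then
$S(p,w)$ is computable from $(p,w)$ and has bounded size.

Suppose that the machine does not halt. By Lemma~\ref{lem:move}(1), each
$\mathcal R^n(S(p,w))$ is the set of a configuration. So it has a walk of
length $1$ from $0$. By Lemma~\ref{lem:renorm}, $S(p,w)$ has a walk of length
at least $2^n$ from $0$. K\H{o}nig's lemma gives an infinite one.

Suppose that the machine halts. By Lemma~\ref{lem:move}, some
$\mathcal R^n(S(p,w))$ is a finite set of positive numbers. It has no infinite
walk. By Lemma~\ref{lem:renorm}, neither does $S(p,w)$.
\end{proof}

\subsection{The reduction to diagnosability}

\begin{theorem}\label{thm:two}
There are a real number field $K$ and an integer $m$ such that diagnosability
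with tolerance $1$ is undecidable for labeled $\underline{\R}$-automata with
all of the following properties:
\begin{itemize}
\item the automaton is deterministic, with two states and at most $m$ events;
\item all weights lie in $K\cap[1,5]$;
\item there is one faulty event, which is unobservable and can occur only once;
\item all other events are observable and have distinct labels.
\end{itemize}
\end{theorem}

\begin{proof}
Let $S=S(p,w)$. The automaton has an initial state $q_{\mathsf n}$ and a state
$q_{\mathsf f}$. The fault leads from $q_{\mathsf n}$ to $q_{\mathsf f}$ and
has weight $1$. For each $s\in S$ there is an observable event with its own
label. It is a loop of weight $3$ at $q_{\mathsf n}$, and a loop of weight
$3-2s$ at $q_{\mathsf f}$.

In a fault triple, $\pi''$ must execute at $q_{\mathsf n}$ the same observable
events as $\pi\pi'$. Before the fault the observed weights agree. Let
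$s_1,\dots,s_n$ be the events of $\pi'$. At the $i$th of them, the observed
weights differ by $1-2(s_1+\dots+s_i)$. So the triple is $1$-close if and only
if all these partial sums lie in $[0,1]$. Moreover, $n\le\WT_{\pi'}\le5n$ and
$\WT_{\pi''}-\WT_\pi=3n-1$.

Hence the automaton fails to be diagnosable with tolerance $1$ exactly when
there are arbitrarily long $S$-walks from $0$. By K\H{o}nig's lemma and
Theorem~\ref{thm:walk}, this happens exactly when the machine does not halt
from $(p,w)$.
\end{proof}

\begin{remark}
These automata satisfy the hypotheses of Theorem~\ref{thm:compute}, and their
height comparisons are effective. So the condition $h(\rho)\ne r^*$ in part
(iii) of that theorem cannot be dropped. Irrational weights are needed for
this. Over $\underline{\R}$, with nonnegative rational weights and rational
$r$, the $r$-runs reach only finitely many configurations, and
Proposition~\ref{prop:lag} decides the problem.
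\end{remark}

\section{Conclusion}

For automata without eventually anti-dominant weights, the precision that an
observer needs can be approximated using height comparisons alone, over every
progressive dioid. Whether a given precision suffices is undecidable, even for
two-state automata with positive algebraic durations. The reason is that
magnifying the walks of a finite set of real steps can simulate any
computation.

Our algorithm does not cover eventually anti-dominant weights, and we make no
claim about the efficiency of the approximation. We have not tried to minimize
the number of events in Theorem~\ref{thm:two}.

\begin{thebibliography}{99}

\bibitem{ACT}
K.~Altisen, F.~Cassez, and S.~Tripakis.
Monitoring and fault-diagnosis with digital clocks.
In {\em Application of Concurrency to System Design (ACSD)}, 2006.

\bibitem{BK}
M.~Boshernitzan and I.~Kornfeld.
Interval translation mappings.
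{\em Ergodic Theory and Dynamical Systems}, 15:821--832, 1995.

\bibitem{Bouyer}
P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey, and J.~Srba.
Infinite runs in weighted timed automata with energy constraints.
In {\em Formal Modeling and Analysis of Timed Systems (FORMATS)}, 2008.

\bibitem{Chen}
W.~Chen et al.
Reachability with one bounded counter is PSPACE-complete with one state.
arXiv:2612.41091.

\bibitem{DRS}
B.~Durand, A.~Romashchenko, and A.~Shen.
Fixed-point tile sets and their applications.
{\em Journal of Computer and System Sciences}, 78:731--764, 2012.

\bibitem{FJ}
J.~Fearnley and M.~Jurdzi\'nski.
Reachability in two-clock timed automata is PSPACE-complete.
{\em Information and Computation}, 243:26--36, 2015.

\bibitem{Fuchs}
L.~Fuchs.
{\em Partially Ordered Algebraic Systems}.
Pergamon Press, 1963.

\bibitem{Jiang}
S.~Jiang, Z.~Huang, V.~Chandra, and R.~Kumar.
A polynomial algorithm for testing diagnosability of discrete-event systems.
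{\em IEEE Transactions on Automatic Control}, 46:1318--1321, 2001.

\bibitem{Lai}
A.~Lai, J.~Komenda, and S.~Lahaye.
Diagnosability of unambiguous max-plus automata.
{\em IEEE Transactions on Systems, Man, and Cybernetics: Systems},
52:7302--7311, 2022.

\bibitem{Miller}
J.~S. Miller.
Decidability and complexity results for timed automata and semi-linear hybrid
automata.
In {\em Hybrid Systems: Computation and Control (HSCC)}, 2000.

\bibitem{NW}
T.~Neary and D.~Woods.
Four small universal Turing machines.
{\em Fundamenta Informaticae}, 91:123--144, 2009.

\bibitem{Rauzy}
G.~Rauzy.
\'Echanges d'intervalles et transformations induites.
{\em Acta Arithmetica}, 34:315--328, 1979.

\bibitem{Sampath}
M.~Sampath, R.~Sengupta, S.~Lafortune, K.~Sinnamohideen, and D.~Teneketzis.
Diagnosability of discrete-event systems.
{\em IEEE Transactions on Automatic Control}, 40:1555--1575, 1995.

\bibitem{Tripakis}
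S.~Tripakis.
Fault diagnosis for timed automata.
In {\em Formal Techniques in Real-Time and Fault-Tolerant Systems},
pages 205--221, 2002.

\bibitem{Yoo}
T.-S. Yoo and S.~Lafortune.
Polynomial-time verification of diagnosability of partially observed
discrete-event systems.
{\em IEEE Transactions on Automatic Control}, 47:1491--1495, 2002.

\bibitem{Zhang}
K.~Zhang.
Detectability of labeled weighted automata over monoids.
{\em Discrete Event Dynamic Systems}, 32:435--494, 2022.

\bibitem{ZR}
K.~Zhang and J.~Raisch.
Diagnosability of labeled $\Dp$-automata.
arXiv:2109.07125.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}

\emph{The numbers.}
For now let $\eta\in[0,\theta^2]$ be a variable, and put $\zeta=-1/(2-\eta)$.
The family consists of
\[
x_j=\zeta^j,\qquad y_j=-\zeta^j(1-\eta+x_k)\qquad(0\le j\le k),
\]
together with
\[
x'=-(1-\eta)y_0-y_{k-2},\qquad y'=-(1-\eta)x'-y_k .
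\]
We use these names as the index set $I$, with $o=x_0$. For $1\le j\le k$ put
$R(x_j)=\{x_{j-1},x_j,x_j\}$ and $R(y_j)=\{y_{j-1},y_j,y_j\}$. Further, put
\begin{align*}
R(x_0)&=\{x_0,y_0,x_k\},& R(y_0)&=\{y_0,x',y_{k-2}\},\\
R(x')&=\{x',y',y_k\},& R(y')&=\{y',x_0,x_{k-2}\}.
\end{align*}
The equation $b(R(i))=\eta b_i$ holds identically for $i\ne y'$. For $i=y'$ it
reads $F(\eta)=0$, where
\[
F(\eta)=(1-\eta)y'+1+x_{k-2}
\]
is a rational function with rational coefficients.

Since $k$ is even, $x_k=\theta+O(k\theta^3)$ and
$x_{k-2}=4\theta+O(k\theta^3)$. With $\nu=1-\eta$, we obtain
\begin{align*}
F(\eta)&=1+4\theta-\nu(\nu+\theta)(\nu^2+4\theta\nu-\theta)+O(k\theta^3)\\
&=4\eta-3\theta^2+O(k\theta^3).
\end{align*}
Thus $F(\theta^2/2)<0<F(\theta^2)$ for large $k$. Let $\eta$ be a root between
these two points. It is algebraic.

We have $\zeta^j=(-2)^{-j}(1+O(k\theta^2))$ for $j\le k$. Up to errors
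$O(\theta^2)$,
\begin{equation}\label{eq:top}
y_0=-1-\theta,\qquad x'=1+5\theta,\qquad y'=-1-4\theta .
\end{equation}
Statements (1) and (2) follow.

\emph{The gap.}
Give $x_j,y_j,x',y'$ the \emph{leading terms} $(-2)^{-j},-(-2)^{-j},1,-1$,
respectively. Each number equals its leading term times $1+O(\theta)$. Each
leading term is a signed power of two and an integer multiple of $\theta$.
Consider a three-element multiset whose leading terms $a,b,c$ satisfy
$|a|\ge|b|\ge|c|$.

\begin{enumerate}[(a)]
\item \emph{Case $a+b\ne0$ and $a+b+c\ne0$.}
Here $|a+b+c|\ge|a|/4$. Indeed, if $b=a$ or $|b|=|c|=|a|/2$, the sum has
absolute value at least $|a|$. Otherwise $|b|+|c|\le3|a|/4$. Also
$|a+b+c|\ge\theta$. The true sum differs from $a+b+c$ by $O(\theta|a|)$, so its
absolute value is at least $\theta/2$.

\item \emph{Case $a+b\ne0$ and $a+b+c=0$.}
Then $b=c=-a/2$. The multiset is $R(x_j)$ or $R(y_j)$ with $j\ge1$, or
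$\{x',x_1,x_1\}$, or $\{y',y_1,y_1\}$. By \eqref{eq:top}, the last two have
sums $5\theta+O(\theta^2)$ and $-3\theta+O(\theta^2)$.

\item \emph{Case $a+b=0$ and $|a|<1$.}
The first two elements are $x_j$ and $y_j$ with $j\ge1$. Their sum is
$\zeta^j(\eta-x_k)$, of absolute value at most $(\frac12+o(1))\theta$. The
third element has absolute value at least $(1-o(1))\theta$. So the total has
absolute value at least $\theta/4$.

\item \emph{Case $a+b=0$ and $|a|=1$.}
The first two elements form one of the pairs
\[
\{x_0,y_0\},\qquad\{x_0,y'\},\qquad\{x',y_0\},\qquad\{x',y'\}.
\]
By \eqref{eq:top}, their sum is $s+O(\theta^2)$, where $s$ is $-\theta$,
$-4\theta$, $4\theta$, $\theta$, respectively. If $c\ne-s$, then
$|s+c|\ge\frac12\max(|s|,|c|)$, and the true sum has absolute value at least
$\theta/4$. If $c=-s$, the third element is $x_k$, $x_{k-2}$, $y_{k-2}$, $y_k$,
respectively. The multiset is then $R(x_0)$, $R(y')$, $R(y_0)$, $R(x')$,
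respectively.
\end{enumerate}
This proves (3). \qed

\end{document}
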